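# Goodhart's Law in Mixed Traffic: Deep Lookahead under Compounding Independent Gaussian Errors Is Boltzmann-Rational

Claude

*Autonomous unpublished manuscript*

## Abstract

An automated vehicle (AV) that plans $L$ steps ahead maximizes a score built on predictions of a human-driven vehicle (HV). Wang, Fang and Zhang (2025) observed that an upper bound on its regret eventually grows with $L$, and interpreted this as Goodhart's law. We determine what the planner actually does. Our model has finitely many actions, exact maximization, rewards that forget past actions geometrically, and independent Gaussian score errors at the nodes of the search tree.

Suppose the error variance is negligible in the first steps and grows to constant order along the horizon. We prove that, as $L\to\infty$, the first actions of the AV are distributed as those of a Boltzmann-rational agent, whose rationality parameter is given by an explicit entropy equation. For deterministic closed loops with small, linearly growing error variance, this yields the exact limiting curve of true regret against lookahead length. For arbitrary variances that depend only on depth, we prove non-asymptotic bounds of matching order: a uniformly better action loses its edge over random choice if and only if the largest running average of the variances diverges.

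## 1 Introduction

An AV in mixed traffic compares candidate maneuvers by forecasting how a human driver will respond to each. A longer forecast reveals delayed consequences. It also gives the optimizer more plans, scored less accurately, among which to find one that only looks good.

Wang, Fang and Zhang [1] formulated this problem with a boundedly rational HV and an AV that uses $L$-step lookahead under Gaussian prediction errors. Their regret bound has one term that decreases in $L$ and one that increases, and they identify Goodhart's law in plots of this bound. An increasing upper bound, however, does not show that decisions get worse. Two questions remain: *1) Which policy does an AV follow when it optimizes far into an unreliable forecast? 2) When, and how fast, does its true performance deteriorate with the horizon?*

We answer both questions for finite action sets and independent, additive Gaussian errors on the search tree. The answer connects the two kinds of decision making in [1]. An AV that maximizes exactly over a long noisy forecast obeys the Boltzmann choice law, which is the standard model of a boundedly rational human. Our contributions are as follows.

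**(1) We identify the limiting policy.** Under fading memory and compounding errors (Assumptions 3.1 and 3.2), the first actions of the chosen plan are asymptotically those of a plan drawn with probability proportional to $e^{\beta\cdot\text{mean score}}$ (Theorem 4.1). The parameter $\beta$ is explicit, and the convergence is uniform over environments. A fixed Lipschitz uncertainty penalty can change $\beta$ but not the form of the law (Corollary 4.2).

**(2) We find the threshold and rate of the collapse to random choice.** For variances that depend only on depth, the edge of a uniformly better action is determined up to constants by the largest running average of the variances (Theorem 4.4). For polynomially growing variances we obtain the exact leading term (Theorem 4.3).

**(3) We compute the Goodhart curve of the true regret.** For a deterministic closed loop that forgets its initial state, we find the limiting average regret when the error variance is $\sigma_A^2l$ at step $l$, $\sigma_A\to0$, and $L\sim\tau/\sigma_A^2$ (Theorem 5.2). Without discounting, it rises with $\tau$ from zero to the regret of random driving. With a discount rate of order $\sigma_A^2$, it reaches a lower plateau.

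## 2 Related Work

**Planning with Inaccurate Models.** The analyses in [1, 2] bound the loss of lookahead planning from above. Jiang et al. [3] relate the useful horizon to model accuracy, and Bhamidipaty et al. [4] find a horizon below which an inaccurate model cannot be substantially exploited. These results do not identify the planner's action distribution in a given environment.

**Goodhart's Law and Search Pathology.** Selection on a noisy proxy is studied in [5, 6]. Bakshi and Bose [7] analyze sampling-based planners whose temperature is chosen by the designer. Our planner has no temperature parameter, and one emerges from the horizon. Nau [8] proved that deeper minimax search makes decisions random on a class of game trees. Bulitko et al. [9] gave pathological single-agent examples.

**Bounded Rationality.** Boltzmann choice over trajectories is a standard model of drivers [10]. It is usually derived from Gumbel payoff shocks [11] or information costs [12]. It also arises when maximizing over many independent alternatives [13]. Here the alternatives are correlated through shared prefixes, and the rewards themselves affect the temperature.

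**Extremes on Trees.** The closest mathematical work concerns random energy models and branching random walks.

- Bovier and Kurkova [14] and Mallein [15] solve the entropy-constrained problem for the leading order of the maximum. Our Lemma B.1 adapts their solution.
- Bovier and Hartung [16] obtain the extremal process in the weak-correlation regime, without rewards.
- Bovier and Klimovsky [17] treat a fixed number of noise levels with a uniform external field, which corresponds to a binary reward with no state. Our entropy equation extends their freezing condition.
- Bramson and Zeitouni [18] and Fang [19] prove tightness of maxima under uniform tail assumptions.

We allow noise at every level and rewards and variances that depend on the history of the plan, and we determine the law of the maximizer's first steps. To our knowledge, this law and its consequences for regret are new.

## 3 Preliminary

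**Search Tree.** The AV has action set $\mathcal A=\{1,\dots,M\}$ with $M\ge2$. A *node* is an action string $u$ of length $|u|\le L$, and a *plan* is a node $\omega$ of length $L$. We write $u\preceq w$ if $u$ is a prefix of $w$.

Fix the current state. Each nonempty node has a mean reward $r(u)$. This is the possibly discounted expected reward of its last step, computed under the AV's model of the HV. The terminal value estimate is included in $r$ at depth $L$.

**Notations.** We write $\mathbf P$ and $\mathbf E$ for probability and expectation, and $\operatorname{Ent}$ for Shannon entropy. The standard normal density and distribution function are $\varphi$ and $\Phi$. Logarithms are natural.

### 3.1 Modeling Lookahead with Prediction Errors

**AV's Decision Making.** The forecast at node $u$ contributes a score error $\sigma(u)Z_u$, where $\sigma(u)>0$ and the $Z_u$ are independent standard normal variables. With sums over nonempty prefixes, put
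$$
m(u)=\sum_{z\preceq u}r(z),\quad v(u)=\sum_{z\preceq u}\sigma(z)^2,\quad N_u=\sum_{z\preceq u}\sigma(z)Z_z,\quad X_u=m(u)+N_u. \tag{1}
$$
The AV computes $\omega^*=\arg\max_{|\omega|=L}X_\omega$ and executes its first action, whose law we call $\pi_L$. When $\sigma(u)=\sigma_{|u|}$ depends only on depth, we write $v_k=\sum_{l\le k}\sigma_l^2$.

**An Illustrative Example: the Linear Case.** Take the dynamics $x(t+1)=Ax(t)+B_Au_A(t)+B_Hu_H(t)$ of [1], and let the HV's mean response be affine in the state. Suppose the response predicted at node $u$ has an independent Gaussian error $\epsilon_u$. If rewards and terminal value depend affinely on these errors, with coefficients that do not depend on the plan, the total score error is $\sum_{u\preceq\omega}c_{|u|}^\top\epsilon_u$ for deterministic vectors $c_l$. For nonzero $c_l$, this is exactly (1). For nonlinear error propagation, (1) is a modeling assumption.

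**Assumption 3.1 (Fading Memory).** There are $D>0$ and $\rho\in(0,1)$ such that
$$|r(u)-r(u')|+|\sigma(u)-\sigma(u')|\le D\rho^j$$
whenever $|u|=|u'|$ and the last $j\ge0$ actions of $u$ and $u'$ agree.

The reward condition holds for stable linear closed loops with Lipschitz rewards and terminal value. It also holds for stochastic games with bounded rewards and terminal value, if each AV action induces a transition kernel that contracts total variation by $\rho$. Thus the HV may be noisy and suboptimal.

**Assumption 3.2 (Compounding Errors).** There are nondecreasing functions $b_\pm:(0,1]\to(0,\infty)$ with $b_+(0+)=0$ such that
$$b_-(|u|/L)\le\sigma(u)^2\le b_+(|u|/L).$$

An example is the linear growth $\sigma_l^2=\sigma_A^2l$ considered for prediction errors in [1, Appendix D], with $\sigma_A^2L$ of constant order.

**Remark 3.3.** The variables $Z_u$ represent the part of the error that is specific to a maneuver. An error shared by all plans cancels. Any other error that is independent of $Z$ and preserves Assumption 3.1 can be absorbed into $r$ by conditioning.

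## 4 Characterization of AV's Decision Making

### 4.1 The Boltzmann Law of Deep Lookahead

A Boltzmann agent with rationality $\theta$ draws a plan from
$$B_\theta(\omega)=\frac{e^{\theta m(\omega)}}{\sum_{\omega'}e^{\theta m(\omega')}}.$$
We write $B_\theta(u)$ for the probability that this plan starts with $u$. For $1\le k\le L$, define
$$\kappa_k(\theta)=\log\sum_{|u|=k}e^{\theta m(u)+\theta^2v(u)/2},$$
and let $p_{k,\theta}$ be the law proportional to the summands. Then
$$
S_k(\theta):=\kappa_k(\theta)-\theta\kappa_k'(\theta)=\operatorname{Ent}(p_{k,\theta})-\frac{\theta^2}{2}\,\mathbf E_{u\sim p_{k,\theta}}v(u). \tag{2}
$$
On $[0,\infty)$, the function $S_k$ decreases strictly from $k\log M$ to $-\infty$. Let $\beta_k$ be its root. The *effective rationality* of the AV is
$$\beta=\min_{1\le k\le L}\beta_k. \tag{3}$$

**Theorem 4.1 (Deep Lookahead Is Boltzmann-Rational).** Fix $M,D,\rho,b_\pm$ and an integer $K\ge1$. There are constants $0<c<C$ and a sequence $\varepsilon_L\to0$ such that every instance of depth $L\ge K$ satisfying Assumptions 3.1 and 3.2 has $c\le\beta\le C$ and
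$$\max_{|u|=K}\big|\mathbf P(u\preceq\omega^*)-B_\beta(u)\big|\le\varepsilon_L.$$

The proof is in Appendix B.

**Distant Errors Randomize the Present Action.** The errors in the first $K$ steps vanish in this limit, yet the first action stays random. The mechanism is the optimizer's curse [5]. On a long initial stretch, a competitive plan is overestimated by about $\beta$ times its error variance. Making up one unit of lost reward by further luck therefore costs a factor $e^{-\beta}$ in probability. By (3), adding levels to the tree while keeping the earlier ones fixed can only lower $\beta$.

**Uncertainty-aware Planning.** A common safeguard is to penalize uncertain forecasts.

**Corollary 4.2 (Uncertainty Penalties).** In Theorem 4.1, let the AV replace $r(u)$ by $r(u)-g(\sigma(u))$, where $g$ is a fixed locally Lipschitz function with $g(0)=0$. Let $\beta'$ be the effective rationality of the penalized instance. Then the first $K$ actions asymptotically follow the Boltzmann law $B_{\beta'}$ of the *unpenalized* rewards, and
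$$\beta'\le\sqrt{2L\log M\big/\min\nolimits_\omega v(\omega)}.$$

The ceiling on $\beta'$ does not depend on the penalty.

### 4.2 Collapse to Random Choice

We now keep the predictor fixed and let the horizon grow. Let $\operatorname{Adv}(a)$ be the average of $m$ over plans starting with $a$, minus its average over all plans.

**Theorem 4.3 (Exact Rate of Collapse).** Suppose Assumption 3.1 holds with fixed constants. Let $\sigma(u)=\sigma_{|u|}$ for a fixed positive sequence with $\sigma_l^2\sim\sigma_A^2l^p$, where $\sigma_A,p>0$. Then, as $L\to\infty$, uniformly over the rewards,
$$\pi_L(a)=\frac1M+\frac1M\sqrt{\frac{2(p+1)\log M}{\sigma_A^2L^p}}\,\big(\operatorname{Adv}(a)+o(1)\big).$$

To first order, a very deep planner values an action as if it would drive at random afterwards. The next result holds at every horizon and needs no growth or regularity of the variances.

**Theorem 4.4 (Sharp Threshold).** Let $\sigma(u)=\sigma_{|u|}>0$ be arbitrary, and put $s=\max_{k\le L}\sqrt{v_k/k}$. Suppose that changing one action of a plan changes $m$ by at most $D$. There are constants $c_M,C_M>0$, depending only on $M$, such that:

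(a) Every action $a$ satisfies $|\pi_L(a)-1/M|\le C_MD/\max(s,D)$.

(b) If $\Delta>0$ and $m(az)\ge m(a'z)+\Delta$ for all $a'\ne a$ and $z\in\mathcal A^{L-1}$, then $\pi_L(a)-1/M\ge c_M\Delta/\max(s,D)$.

In particular, for fixed $M,D,\Delta$, the action in (b) has $\pi_L(a)\to1/M$ if and only if $s\to\infty$.

The proofs are in Appendices C and D.

**HV's Bounded Rationality versus Compounding Error.** Suppose the unpredictable part of the HV's behavior contributes score variance $\sigma_H^2$ at each step, and forecast degradation contributes $\sigma_A^2l$. For fixed $M,D,\Delta$, the edge of the better action has order
$$\big(1+\sigma_H^2+\sigma_A^2L\big)^{-1/2}.$$
Human noise alone limits this edge, but no horizon eliminates it. Any $\sigma_A>0$ does eliminate it as $L\to\infty$.

Theorem 4.4 also covers reward errors that follow a random walk along each plan, in the spirit of the diffusion model of [1]. There $\sigma_l=\sigma_A(L-l+1)$, and the edge has order $1/(1+\sigma_AL)$.

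## 5 Regret Dynamics in Mixed Autonomy

The AV now replans at every step with fresh independent errors. Theorem 4.1 transfers to the whole interaction.

**Corollary 5.1 (The AV–HV System).** Suppose the instances at all states satisfy Assumptions 3.1 and 3.2 with common constants. Let the HV use any randomized rule that depends on the history of play and the AV's first $K$ planned actions. Then the joint law of $T$ steps of states and actions is within total variation distance $TM^K\varepsilon_L$ of the law obtained when the AV draws its plans from $B_\beta$.

Hence bounded regret measures of the AV, the HV or the system over $T$ steps asymptotically match those under a Boltzmann AV.

When the HV's response is deterministic, though possibly suboptimal, we can also compute the long-run regret. Write $x\cdot u$ for the state reached from $x$ under the AV's actions $u$, including the HV's responses. Let $R(x,a)$ be a bounded reward and $\hat V$ a terminal value. Assume that for all $x,x',u,a$,
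$$
|R(x\cdot u,a)-R(x'\cdot u,a)|+|\hat V(x\cdot u)-\hat V(x'\cdot u)|\le D\rho^{|u|}. \tag{4}
$$
Let $R_x(u)$ be the total undiscounted reward along $u$ from $x$, and define
$$P(\theta)=\lim_{k\to\infty}\frac1k\log\sum_{|u|=k}e^{\theta R_x(u)},\qquad h(\theta)=P(\theta)-\theta P'(\theta).$$
The function $P$ is analytic and does not depend on $x$. The optimal average reward is $J^*=P'(\infty)$, and uniformly random driving earns $J_0=P'(0)$.

Fix $\tau>0$ and $\zeta\ge0$. The planner uses the true mean rewards and the terminal value $\hat V$, with horizon, discount factor and error variances
$$L=\lfloor\tau/\sigma_A^2\rfloor,\qquad\gamma=e^{-\zeta\sigma_A^2},\qquad\sigma_l^2=\gamma^{2(l-1)}\sigma_A^2\,l.$$
Let $\vartheta(t)$ be the positive root $\theta$ of
$$
\int_0^t\Big[h(\theta e^{-\zeta y})-\tfrac12\theta^2e^{-2\zeta y}y\Big]dy=0, \tag{5}
$$
and put $\beta(\tau)=\min_{0<t\le\tau}\vartheta(t)$.

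**Theorem 5.2 (The Goodhart Curve).** Assume (4), and let $\mathcal R(\tau)=J^*-P'(\beta(\tau))$. The planner above satisfies
$$\lim_{\sigma_A\to0}\ \sup_{x_0}\ \limsup_{T\to\infty}\Big|J^*-\frac1T\,\mathbf E\sum_{t<T}R(x_t,a_t)-\mathcal R(\tau)\Big|=0.$$
If $J^*>J_0$, then $\mathcal R$ is positive and nondecreasing, $\mathcal R(0+)=0$, and:

(a) For $\zeta=0$, $\beta(\tau)$ solves $h(\beta)=\tau\beta^2/4$, and $\mathcal R(\tau)$ increases strictly to $J^*-J_0$.

(b) For $\zeta>0$, $\mathcal R(\tau)$ is constant for all large $\tau$, at a level strictly below $J^*-J_0$.

The proofs are in Appendix E.

**Goodhart's Law and the Choice of Horizon.** The curve does not depend on $\hat V$. Horizons that are a small multiple of $\sigma_A^{-2}$ are nearly optimal for any terminal value satisfying (4). Without discounting, further lookahead on this scale strictly hurts in every nontrivial environment of the class.

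**A Merging Example.** Let the actions be *yield* and *go*. Going earns 1 immediately. Yielding makes the HV open a gap, which earns 2 at the next step. Take $\hat V=0$, $\zeta=0$ and $\sigma_A\to0$.

The regret tends to 1 for $L=1$ and to 0 for each fixed $L\ge2$. For $L=\lfloor\tau/\sigma_A^2\rfloor$, we have $P(\theta)=\log(e^\theta+e^{2\theta})$, and the regret tends to the solution $q\in(0,\frac12)$ of
$$\tau=\frac{-4\,[\,q\log q+(1-q)\log(1-q)\,]}{\log^2\big((1-q)/q\big)}.$$
The true regret therefore falls and then rises. It behaves like $\frac\tau4\log\frac1\tau$ for small $\tau$, and like $\frac12-\frac12\sqrt{(\log2)/\tau}$ for large $\tau$.

## 6 Conclusion

With fading memory and compounding independent Gaussian errors, exact deep lookahead becomes Boltzmann choice at an explicit rationality level. In this model, Goodhart's law is a property of the true regret, with a computable curve for deterministic closed loops and a sharp threshold for collapse when variances depend only on depth.

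Theorem 4.1 gives no convergence rate. When errors near the root are comparable to later ones, we obtain only the order bounds of Theorem 4.4. Nonlinear error propagation, approximate search and online learning of the predictor are not covered.

# Appendix

## A Auxiliary Lemmas

**Lemma A.1.** Let $Y=\max_\omega X_\omega$ over the $n$ leaves of a finite tree. Here $X_\omega$ is a constant $m_\omega$ plus the sum of independent centered Gaussian edge variables along the path, of total variance $v_\omega$, and all edge variances are positive. Let $f$ be the density of $Y$, let $G(y)=\mathbf P(Y>y)$, and let $\varphi_\omega$ be the density of $X_\omega$.

(a) $f=\sum_\omega\varphi_\omega q_\omega$ for nondecreasing functions $q_\omega:\mathbb R\to[0,1]$.

(b) $f(y)\le G(y)\max_\omega\big[v_\omega^{-1/2}+(y-m_\omega)_+/v_\omega\big]$.

(c) If all $v_\omega=v$, then $f\le(2+\sqrt{2\log n})/\sqrt v$.

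(d) $\Phi^{-1}(1-G)$ is concave.

*Proof.* Parts (a)–(c) use the argument of [20]. Put $q_\omega(y)=\mathbf P(X_{\omega'}\le y\ \forall\omega'\mid X_\omega=y)$. The regression coefficient of each $X_{\omega'}$ on $X_\omega$ is at most 1, so $q_\omega$ is nondecreasing. This proves (a), and gives $G(y)\ge\sum_\omega q_\omega(y)\mathbf P(X_\omega>y)$. Part (b) follows from $\varphi(z)\le(1+z_+)(1-\Phi(z))$.

For (c), the same estimate bounds the total contribution of leaves with $y-m_\omega\le\sqrt{2v\log n}$ by $(1+\sqrt{2\log n})/\sqrt v$. Each other leaf contributes at most $1/(n\sqrt v)$.

Part (d) is Ehrhard's inequality [21], since $Y$ is a convex function of a Gaussian vector. ∎

We also use a consequence of Herbst's argument [22, §5.1]. If $\log g$ is $\Theta$-Lipschitz and $N\sim\mathcal N(0,v)$, then $\frac{d}{dt}\big[t^{-1}\log\mathbf Eg(N)^t\big]\le\Theta^2v/2$. Integrating over $[1,2]$ gives
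$$\mathbf Eg(N)^2\le e^{\Theta^2v}\,(\mathbf Eg(N))^2. \tag{6}$$

The next lemma is the classical uniqueness argument for one-dimensional Gibbs measures (see [23]). Consider an infinite reward tree satisfying the reward part of Assumption 3.1. For $|u|=|u'|$ and $z\in\mathcal A^{\mathbb N}$, let $\delta(u,u';z)$ be the sum over all depths of the reward along $uz$ minus the reward along $u'z$.

**Lemma A.2.** For each $\theta\ge0$, exactly one probability law $\mu=B^\infty_\theta$ on $\mathcal A^{\mathbb N}$ satisfies
$$\mu(u,dz)=e^{\theta\delta(u,u';z)}\mu(u',dz)\qquad\text{whenever }|u|=|u'|. \tag{7}$$
Its prefix probabilities $\mu(u)$ are within a factor $e^{\theta D/(1-\rho)}$ of $e^{\theta m(u)}/\sum_{|u'|=|u|}e^{\theta m(u')}$.

Moreover, suppose reward trees with common $D,\rho$, of infinite or diverging depth, converge at each node to the given tree, and their parameters converge to $\theta$. Then their Boltzmann prefix probabilities converge to those of $B_\theta^\infty$.

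*Proof.* The terms of $\delta$ beyond depth $|u|$ are bounded by a geometric series. Thus (7), whose finite version holds for Boltzmann laws, passes to limits. Compactness gives existence, and also the last claim once uniqueness is known.

The prefix bound follows from $|\delta-m(u)+m(u')|\le D/(1-\rho)$. Hence any two solutions satisfy $\mu\ge c\mu'$ for a fixed $c>0$. Let $t$ be maximal with $\mu\ge t\mu'$. If $t<1$, then $(\mu-t\mu')/(1-t)$ is another solution, so it is at least $c\mu'$. This contradicts maximality. Therefore $\mu=\mu'$. ∎

## B Proof of Theorem 4.1 and Corollary 4.2

It suffices to treat an arbitrary sequence of instances with $L\to\infty$, and we may pass to subsequences. Constants $c,C>0$ depend only on $M,D,\rho,b_\pm$.

Subtracting a constant from the rewards at each depth changes none of $\omega^*$, $B_\theta$ and $S_k$. We therefore assume $0\le r\le D$. By Assumption 3.1, changing one action changes $m$ and $v$ by at most $C$. Write
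$$Y_u=\max_{\omega\succeq u}X_\omega,\qquad U_u=Y_u-X_u,\qquad Y=Y_\emptyset.$$

**Part 1. Bounds on $\beta$.** From (2),
$$k\big(\log M-\theta D-\theta^2b_+(1)\big)\le S_k(\theta)\le k\log M-\tfrac12\theta^2\min_{|u|=k}v(u).$$
Hence all $\beta_k\ge c$, and $\beta\le\beta_L\le\theta_+$ for a constant $\theta_+$.

Under $p_{k,2\theta_+}$, every action has conditional probability at least $c$ given the preceding ones, so the entropy is at least $ck$. Thus $S_k(2\theta_+)\ge k\big(c-2\theta_+^2b_+(k/L)\big)$. There is therefore a constant $\eta_0\in(0,\frac12]$ such that
$$\beta_k>2\theta_+\quad\text{for }k\le\eta_0L. \tag{8}$$

For $k>\eta_0L$ we have $\min_{|u|=k}v(u)\ge cL$. Hence $\beta_k\le C$ and $S_k'=-\theta\kappa_k''\le-cL\theta$. Since $(\kappa_k/\theta)'=-S_k/\theta^2$, on a fixed compact subinterval of $(0,\infty)$ containing these roots,
$$\kappa_k(\theta)/\theta-\kappa_k(\beta_k)/\beta_k\ge cL(\theta-\beta_k)^2. \tag{9}$$

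**Part 2. Competitive Plans Are Overestimated at Rate $\beta$.** Split the depths into $J\le2\sqrt L$ consecutive blocks of length at most $2\sqrt L$. Define a *block instance*, marked by bars, by evaluating $r(u)$ and $\sigma(u)$ after replacing all actions of $u$ in earlier blocks by action 1. It uses the same $Z_u$ and satisfies the same assumptions.

Along any path, $\sum(|r-\bar r|+|\sigma-\bar\sigma|)\le CJ$. With $\ell=L^{7/8}$, a Gaussian union bound gives, for large $L$,
$$\mathbf P\big(\max\nolimits_u|X_u-\bar X_u|>\ell\big)\le e^{-cL^{5/4}}. \tag{10}$$
Also, $|\kappa_k-\bar\kappa_{k'}|=O(\sqrt L)$ for bounded $\theta$ whenever $|k-k'|\le2\sqrt L$.

Let $\xi_j(z)$ be the barred score increment across block $j$ along the action string $z$. The joint law of these increments is the same below every node at which the block starts, and different such nodes have independent increments. Put
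$$\psi_j(\theta)=\log\sum_z\mathbf Ee^{\theta\xi_j(z)},\qquad s_j=\psi_j-\theta\psi_j'.$$

We group the blocks into segments. Suppose blocks $1,\dots,i$ have been grouped. Choose $j>i$ to minimize the root of $s_{i+1}+\dots+s_j$, and set $\theta_{i+1},\dots,\theta_j$ equal to that root. At this root, every partial sum starting from $i+1$ is nonnegative, and the sum ending at $j$ is zero. The root chosen for the next segment is therefore no smaller. We obtain $\theta_1\le\dots\le\theta_J$ with
$$
\sum_{i\le j}s_i(\theta_i)\ge0\ \text{ for all }j,\qquad V:=\sum_j\frac{\psi_j(\theta_j)}{\theta_j}=\sum_j\psi_j'(\theta_j). \tag{11}
$$

The number $\theta_1$ is the minimum of $\bar\beta_k$ over block ends $k$. By (8), the first segment extends beyond depth $\eta_0L$. Later variances are at least $b_-(\eta_0)$, so all $\theta_j\le C$. By (9), $|\beta_k-\bar\beta_{k'}|\le CL^{-1/4}$ when $k>\eta_0L$ and $k'$ ends the block containing $k$. Hence $\theta_1=\beta+o(1)$.

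**Lemma B.1.** (a) $\mathbf P(Y>V-L^{31/32})\to1$.

(b) Fix $\eta\in(0,\eta_0]$ and $\epsilon>0$. Let $k\in[\eta L/2,\eta L]$ be a block end, and let $E_w=\{|N_w/v(w)-\beta|>\epsilon\}$. Then
$$\sum_{|w|=k}\mathbf P\big(E_w,\ Y_w>V-L^{31/32}\big)\to0.$$

*Proof.* (a) Along a plan $\omega$, put $W_j(\omega)=\prod_{i\le j}e^{\theta_i\xi_i-\psi_i(\theta_i)}$. Call $\omega$ good if $\bar X_\omega\ge V-\ell$ and $W_j(\omega)\le e^\ell$ for all $j$. Let $W=\sum_{\omega\text{ good}}W_J(\omega)$.

Under the probability law $\sum_\omega\mathbf E[W_J(\omega)\,\cdot\,]$, the increments $\xi_i$ are independent. Their means are $\psi_i'(\theta_i)$ and their variances are at most $CL$. The total variance is $O(L^{3/2})=o(\ell^2)$. Kolmogorov's inequality and (11) therefore give $\mathbf EW\to1$.

For the second moment, consider pairs of plans that first differ in block $j$. Their common blocks contribute at most $e^\ell$, by goodness. Block $j$ contributes at most
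$$\mathbf E\Big(\sum_ze^{\theta_j\xi_j(z)-\psi_j(\theta_j)}\Big)^2\le e^{C\sqrt L},$$
by Minkowski's inequality. Later blocks are independent and contribute 1. Pairs of equal plans contribute at most $e^\ell$.

Thus $\mathbf EW^2\le(J+1)e^{\ell+C\sqrt L}$, and for large $L$,
$$\mathbf P(\bar Y\ge V-\ell)\ge\mathbf P(W>0)\ge e^{-2\ell}.$$
The maximum $\bar Y$ is a $C\sqrt L$-Lipschitz function of $Z$. Gaussian concentration gives $\mathbf E\bar Y\ge V-CL^{15/16}$. A second application, together with (10), proves (a).

(b) Let $\bar U^j$ be the maximal barred increment over blocks $j,\dots,J$. Bounding a maximum by a sum gives
$$\mathbf Ee^{\theta_j\bar U^j}\le e^{\psi_j(\theta_j)}\,\mathbf Ee^{\theta_j\bar U^{j+1}}.$$
The function $\theta^{-1}\log\mathbf Ee^{\theta U}$ is nondecreasing in $\theta$. Backward induction then yields $\log\mathbf Ee^{\theta_1\bar U^j}\le\theta_1\sum_{i\ge j}\psi_i(\theta_i)/\theta_i$. Since $k$ lies in the first segment,
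$$\sum_{|w|=k}\mathbf Ee^{\theta_1\bar X_w}\,\mathbf Ee^{\theta_1\bar U_w}\le e^{\theta_1V}.$$

After tilting by $e^{\theta_1\bar X_w}$, the variable $N_w$ is Gaussian. Its variance $v(w)$ has order $L$, and its mean is $\theta_1\sum_{z\preceq w}\sigma(z)\bar\sigma(z)=\beta v(w)+o(L)$. The tilted probability of $E_w$ is thus at most $e^{-c'L}$, where $c'>0$ depends also on $\epsilon$ and $\eta$. By Markov's inequality and (10), the sum in (b) is at most
$$e^{\theta_1(L^{31/32}+\ell)-c'L}+M^Le^{-cL^{5/4}}\to0.\qquad∎$$

**Part 3. Poisson Approximation.** Take $k$ as in Lemma B.1, with $\eta$ to be chosen. From now on, $w$ and $w'$ denote nodes of depth $k$. The variable $U_w$ is a maximum of Gaussians with means in $[0,DL]$ and variances in $[cL,CL]$.

Fix $\Gamma$ so that any maximum of at most $M^L$ Gaussians, with means at most $DL$ and variances at most $b_+(1)L$, exceeds $\Gamma L$ with probability at most $M^{-2L}$. Put
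$$G_w(y)=\mathbf P(U_w>y),\qquad g_w(y)=G_w(\min(y,\Gamma L)).$$
Then $0\le g_w-G_w\le M^{-2L}$ and $g_w\ge e^{-CL}$. By Lemma A.1(b), $\log g_w$ is $\Theta$-Lipschitz for a constant $\Theta$ that does not depend on $\eta$. Averaging over shifts preserves this property. For $|u|\le k$, define
$$\Lambda_u(y)=\sum_{w\succeq u}g_w(y-X_w),\qquad\lambda_u(y)=\mathbf E\Lambda_u(y).$$

Suppose $w$ and $w'$ agree in their last $\lfloor k/2\rfloor$ actions. Couple their subtrees using the same normal variables. Corresponding path sums then differ by Gaussians whose absolute mean and standard deviation are at most $C\rho^{k/2}$. So for large $L$, $|U_w-U_{w'}|\le1/L$ outside an event of probability at most $e^{-L^2}$. It follows that $g_w=(1+o(1))g_{w'}$ uniformly.

Smoothing with an additional bounded variance $d$ changes a function with $\Theta$-Lipschitz logarithm by a factor between $\mathbf Ee^{-\Theta\sqrt d|Z|}$ and $\mathbf Ee^{\Theta\sqrt d|Z|}$. Therefore, for such $w,w'$ with $|v(w)-v(w')|\le C$, uniformly in $y$,
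$$
\big|\log\lambda_w(y+m(w))-\log\lambda_{w'}(y+m(w'))\big|\le C\sqrt{|v(w)-v(w')|}+o(1). \tag{12}
$$

In particular, $\lambda_w(y)\le C\lambda_{w'}(y)$ if $w$ and $w'$ differ in a single action at depth at most $k/2$. Under the law proportional to $\lambda_w(y)$, each of the first $\lfloor k/2\rfloor$ actions thus has conditional probability at most some $q<1$. The constant $q$ does not depend on $\eta$. We now fix $\eta$ so small that
$$q^{1/3}e^{\Theta^2b_+(\eta)}<1.$$

Fix $K\ge0$ and $|u|=K$. Two independent draws from this law, conditioned to extend $u$, share exactly $j$ initial actions with probability at most $q^{j/3-K}$. If $z$ is the longest common prefix of $w$ and $w'$, then conditioning on $N_z$, Cauchy–Schwarz and (6) give
$$\mathbf E\big[g_w(y-X_w)g_{w'}(y-X_{w'})\big]\le e^{\Theta^2v(z)}\lambda_w(y)\lambda_{w'}(y).$$
By dominated convergence, uniformly in $y$,
$$\frac{\operatorname{Var}\Lambda_u(y)}{\lambda_u(y)^2}\le\sum_{j=1}^kq^{j/3-K}\big(e^{\Theta^2jb_+(j/L)}-1\big)\to0.$$
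The terms with $w=w'$ likewise give $\sum_{w\succeq u}\mathbf Eg_w(y-X_w)^2=o(\lambda_u(y)^2)$.

Given the errors up to depth $k$, the events $\{Y_w>y\}$ are independent, with probabilities $G_w(y-X_w)$. Using $|\prod(1-p_i)-e^{-\sum p_i}|\le\sum p_i^2$, we conclude that
$$
\mathbf P\big(Y_u\le y_u\text{ for all }|u|=K\big)=\exp\Big(-\sum_{|u|=K}\lambda_u(y_u)\Big)+o(1) \tag{13}
$$
whenever the numbers $\lambda_u(y_u)$ stay bounded.

**Part 4. The Intensities Are Exponential.** By continuity, choose $y_L$ with $\lambda_\emptyset(y_L)=1$. Then $\nu(w)=\lambda_w(y_L)$ is a probability law on $\mathcal A^k$. By (13), $\mathbf P(Y\le y_L)\to1/e$. Lemma B.1(a) and the choice of $\Gamma$ give $V-L^{31/32}\le y_L\le\Gamma L$ for large $L$. Lemma B.1(b) then gives
$$\sum_w\mathbf E\big[g_w(y_L-X_w);E_w\big]\to0. \tag{14}$$

We claim that, for any uniformly bounded numbers $t_w$,
$$\sum_w\big|\lambda_w(y_L+t_w)-e^{-\beta t_w}\nu(w)\big|\to0. \tag{15}$$
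Indeed, shifting the mean of $N_w$ gives the identity
$$\lambda_w(y_L+t)=\mathbf E\Big[g_w(y_L-X_w)\,e^{-tN_w/v(w)-t^2/(2v(w))}\Big].$$
Outside $E_w$, the exponential at $t=t_w$ equals $e^{-\beta t_w}+O(\epsilon)+o(1)$. By Cauchy–Schwarz, the total contribution of the events $E_w$ is at most the square root of the left side of (14), times
$$\Big(\sum_we^{t_w^2/v(w)}\lambda_w(y_L+2t_w)\Big)^{1/2}.$$
This factor is bounded, since $\log\lambda_w$ is $\Theta$-Lipschitz. The contribution of $E_w$ to $\sum_we^{-\beta t_w}\nu(w)$ also vanishes by (14). Letting $\epsilon\to0$ proves (15).

**Part 5. Identification of the Limit.** Fix $u,u'$ of a common length $n$, and let $z\in\mathcal A^{k-n}$. The difference $m(uz)-m(u'z)$ is bounded. The difference $v(uz)-v(u'z)$ tends to zero uniformly in $z$, because its term at depth $l$ is at most $\min(b_+(l/L),C\rho^{l-n})$ in absolute value. By (12) and (15),
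$$\sum_z\big|\nu(uz)-e^{\beta[m(uz)-m(u'z)]}\nu(u'z)\big|\to0.$$

Pass to a subsequence along which $\beta\to\theta>0$ and all node rewards and prefix probabilities of $\nu$ converge. The limit of $\nu$ satisfies (7). By Lemma A.2, both $\nu$ and $B_\beta$ converge to $B^\infty_\theta$. Now (13) and (15) give, for fixed real numbers $t_u$,
$$
\mathbf P\big(Y_u-y_L\le t_u\text{ for all }|u|=K\big)\to\prod_{|u|=K}\exp\big(-B_\theta^\infty(u)e^{-\theta t_u}\big). \tag{16}
$$
The limit variables are independent Gumbel variables, and the one indexed by $u$ is the largest with probability $B^\infty_\theta(u)$. Ties have probability zero. Hence $\mathbf P(u\preceq\omega^*)-B_\beta(u)\to0$. ∎

**Proof of Corollary 4.2.** The penalized instances satisfy both assumptions with a larger $D$, so Theorem 4.1 applies to them. The penalty tends to zero at each fixed node. By Lemma A.2, the penalized and unpenalized Boltzmann laws with parameter $\beta'$ have the same subsequential limits. The bound on $\beta'$ follows from (2) with $k=L$. ∎

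## C Proof of Theorem 4.3

Normalize $0\le r\le D$, and multiply all scores by $\alpha=(\sigma_AL^{p/2})^{-1}$. The rescaled variances satisfy Assumption 3.2, with $b_\pm(t)$ constant multiples of $t^p$.

Define a *reference instance* by giving node $az$ the reward $\alpha r(1z)$. It satisfies Assumption 3.1, and by symmetry its first action is exactly uniform. Its rewards tend to zero uniformly, and $\max_{k\le L}\alpha^2v_k/k\to1/(p+1)$. By (2), its effective rationality tends to $\theta=\sqrt{2(p+1)\log M}$.

Fix $K$. In the reference instance, put $Y_u'=Y_u-N_u-y_L$ for $|u|=K$. These variables are independent of each other and of the vector $N=(N_u)_{|u|=K}$, and $N\to0$ in probability. By (16), each $Y'_u$ converges in law to the same Gumbel variable, of scale $1/\theta$.

Let $f_u$ be the density of $Y'_u$. It is uniformly bounded by Lemma A.1(c). By Lemma A.1(a) and $y_L\le\Gamma L$, the function $e^{Ct}f_u(t)$ is nondecreasing on $t\le L$. So $f_u(t)$ lies between $e^{-C\epsilon}$ times its average on $[t-\epsilon,t]$ and $e^{C\epsilon}$ times its average on $[t,t+\epsilon]$. Thus $f_u$ converges pointwise to the Gumbel density, and in $L^1$ by Scheffé's lemma.

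For $x\in\mathbb R^{\mathcal A^K}$, let $\Psi_L(x)$ be the probability that the maximizer of $Y_u'+x_u$ starts with $a$. Each partial derivative of $\Psi_L$ is a signed finite sum of integrals
$$\int f_u(y-x_u)f_{u'}(y-x_{u'})\prod_{u''\ne u,u'}\mathbf P(Y'_{u''}\le y-x_{u''})\,dy.$$
Therefore $\nabla\Psi_L$ converges uniformly to the gradient of
$$\Psi(x)=\sum_{u\succeq a}e^{\theta x_u}\Big/\sum_ue^{\theta x_u}.$$
Since $\mathbf E\Psi_L(N)=1/M$, we obtain, uniformly over bounded vectors $d$,
$$
\mathbf E\Psi_L(N+\alpha d)=\frac1M+\frac{\alpha\theta}M\Big(\operatorname*{avg}_{u\succeq a}d_u-\operatorname*{avg}_ud_u+o(1)\Big). \tag{17}
$$

The actual rescaled score of a plan $a'z$ exceeds its reference score by $\alpha[m(a'z)-m(1z)]$. Let $d_u$ be the average of the bracket over plans extending $u$. By Assumption 3.1, $d$ is bounded, and on these plans the bracket is within $C\rho^K$ of $d_u$. For this $d$, the difference of averages in (17) equals $\operatorname{Adv}(a)$.

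Raising $d_u$ by $C\rho^K$ for $u\succeq a$ and lowering it by the same amount elsewhere gives an upper bound on $\pi_L(a)$. The opposite change gives a lower bound. Apply (17), let $L\to\infty$, and then let $K\to\infty$. ∎

## D Proof of Theorem 4.4

**Upper Bound.** Replace the rewards in the subtree of each first action by those in the subtree of action 1. This changes each $Y_a$ by at most $D$, and produces independent copies of $Y_1$. Their maximizer is uniform. It equals the original maximizer unless two copies lie within $2D$ of each other.

Choose $k$ attaining $s$, and condition on the errors at depths greater than $k$. Lemma A.1(c) bounds the density of $Y_1$ by
$$(2+\sqrt{2k\log M})/\sqrt{v_k}\le(2+\sqrt{2\log M})/s.$$
A union bound over pairs gives $|\pi_L(a)-1/M|\le C_MD/s$. Together with the trivial bound 1, this proves (a).

**Lower Bound.** Put $\theta=1/(3\max(s,D))$. Call a tail function $G$ *$A$-steep* if $(1/G(y)-A)e^{-\theta y}$ is nondecreasing, with $1/0=\infty$. For smooth positive $G$, this means
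$$-G'\ge\theta G(1-AG).$$
The property is preserved by translations and by increasing $A$. The tail of a constant is 2-steep. We propagate steepness from the leaves to the root.

*Step 1: if $G$ is $A$-steep, then $H(y)=\mathbf EG(y-\sigma Z)$ is $Ae^{\theta^2\sigma^2}$-steep.* We use the sign-change comparison familiar from travelling waves [24]. Fix $y$. We may assume $H(y)<1/A$, since otherwise the required inequality is trivial.

Choose $b>0$ so that $\psi(x)=1/(A+be^{\theta x})$ satisfies $\mathbf E\psi(y-\sigma Z)=H(y)$. By steepness, $G-\psi$ changes sign at most once, from positive to negative. The variable $(G-\psi)(y-\sigma Z)$ has mean zero, so $\mathbf E[Z(G-\psi)(y-\sigma Z)]\ge0$. Gaussian integration by parts gives
$$-H'(y)=\sigma^{-1}\mathbf E[ZG(y-\sigma Z)]\ge-\mathbf E\psi'(y-\sigma Z)=\theta H(y)-\theta A\,\mathbf E\psi(y-\sigma Z)^2.$$
Since $\log\psi$ is $\theta$-Lipschitz, (6) completes the step.

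*Step 2: maximizing over siblings.* At a node $u$, let $H_a$ be the tail of $Y_{ua}-X_u$, and suppose every $H_a$ is $A$-steep. We show that $G=1-\prod_a(1-H_a)$, the tail of $U_u$, is $(2+\frac45A)$-steep. We may assume $G(y)\le\frac12$. For each $a$ there are two cases.

First suppose $H_a(y+D)\ge H_a(y)/2$. Coupling sibling subtrees shows that $H_{a'}(y)\ge H_a(y+D)$ for $a'\ne a$. Hence, at $y$, we have $G\ge H_a+(1-H_a)H_{a'}\ge\frac54H_a$. This gives $-H_a'\ge\theta H_a(1-\frac45AG)$.

Otherwise, put $z=\Phi^{-1}(1-H_a(y))\ge0$ and $z+d=\Phi^{-1}(1-H_a(y+D))$. The normal hazard $\chi=\varphi/(1-\Phi)$ satisfies $\chi'\le1$ and $\chi(z)\ge0.79$. Therefore
$$\log2<\int_z^{z+d}\chi\le d\chi(z)+d^2/2,$$
which forces $d\chi(z)\ge\frac13$. By Lemma A.1(d), $-H_a'(y)/H_a(y)\ge\chi(z)d/D\ge\theta$.

In both cases, $-H_a'\ge\theta H_a(1-\frac45AG)_+$. Since $\sum_aH_a\ge G$,
$$-G'\ge(1-G)\sum_a(-H_a')\ge\theta G(1-G)\big(1-\tfrac45AG\big)_+\ge\theta G\big(1-(2+\tfrac45A)G\big).$$

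*Step 3: iteration.* At depth $l$, the tail of $U_u$ is $A_l$-steep, where $A_L=2$ and $A_{l-1}=2+\frac45e^{\theta^2\sigma_l^2}A_l$. Since $\theta^2v_k\le k/9$,
$$A_0=2\sum_{k=0}^L(4/5)^ke^{\theta^2v_k}\le\frac{2}{1-\frac45e^{1/9}}<20.$$
The tail $H$ of $Y_a$ is therefore 25-steep. Its hazard rate is at least $\theta/2$ wherever $H\le1/50$.

For the action $a$ in (b), coupling gives $\mathbf P(Y_{a'}\le y)\ge1-H(y+\Delta)$ for all $a'\ne a$. The variable $H(Y_a)$ is uniform on $[0,1]$, so
$$\pi_L(a)-\frac1M\ge\int_0^{1/50}\Big[(1-te^{-\theta\Delta/2})^{M-1}-(1-t)^{M-1}\Big]dt\ge c_M\theta\Delta.$$
The last step uses $\theta\Delta\le\theta D\le\frac13$. ∎

## E Proof of Corollary 5.1 and Theorem 5.2

**Corollary 5.1.** While the two histories agree, Theorem 4.1 lets us couple the first $K$ planned actions with failure probability at most $M^K\varepsilon_L$. On success, we use the same HV response and the same transition. A union bound over $T$ steps finishes the proof. ∎

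**Properties of $P$.** By (4), the limit $\lim_nR(x\cdot a_n\cdots a_2,a_1)$ exists, does not depend on $x$, and is a Hölder function of $(a_1,a_2,\dots)$. Up to a bounded error, $R_x(u)$ is its Birkhoff sum along the reversed word $u$. For a Hölder function on the full shift, the pressure $P$ is convex and real-analytic, and
$$\log\sum_{|u|=k}e^{\theta R_x(u)}=kP(\theta)+O(1) \tag{18}$$
uniformly in $k$, $x$ and bounded $\theta$ [25, Chapters 2–4].

Derivatives of convex functions converge when their limit is differentiable. Hence $P'(0)=J_0$, and $h(\theta)$ is the limiting entropy per step of the Boltzmann law. This entropy is positive, as in Part 1 of Appendix B.

Also, $P'(\infty)=\lim_{\theta\to\infty}P(\theta)/\theta=\lim_k\max_{|u|=k}R_x(u)/k$. This is the optimal average reward, because (4) allows near-optimal words to be concatenated with bounded loss per word.

**Convergence of the Policy.** The planner's instances satisfy Assumptions 3.1 and 3.2 uniformly in the current state. Split the depths into blocks of length about $\sqrt L$, freeze the discount weight in each block, and apply (18). Each block incurs an error $O(1)$. Hence
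$$\sigma_A^2\kappa_k(\theta)=\int_0^{\sigma_A^2k}\Big[P(\theta e^{-\zeta y})+\tfrac12\theta^2e^{-2\zeta y}y\Big]dy+o(1),$$
uniformly in $k\le L$, the state and bounded $\theta$.

If $\sigma_A^2k\to t>0$, convexity shows that $\sigma_A^2S_k$ converges to the left side of (5). Thus $\beta_k\to\vartheta(t)$. Together with (8), this gives $\beta\to\beta(\tau)$ uniformly in the state.

Let $\mu_x$ be the law $B^\infty_{\beta(\tau)}$ for the undiscounted reward tree from $x$. Along any sequence of states, the planner's tree and the undiscounted tree have the same nodewise subsequential limits. Theorem 4.1 and Lemma A.2 therefore give
$$\sup_{x,a}|\pi_L(a\mid x)-\mu_x(a)|\to0.$$

**The Average Reward.** Condition $\mu_x$ on first action $a$. The law of the remaining actions satisfies (7) for the tree from $x\cdot a$, so it equals $\mu_{x\cdot a}$. For fixed $K$, the law of the first $K$ *executed* actions therefore approaches the $K$-step marginal of $\mu_x$, uniformly in $x$.

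Write $\theta=\beta(\tau)$, and let $u$ have this marginal law. For $0<\epsilon\le1$, Jensen's inequality, the prefix bound of Lemma A.2 and (18) give
$$\pm\epsilon\,\mathbf ER_x(u)\le\log\mathbf Ee^{\pm\epsilon R_x(u)}=K\big[P(\theta\pm\epsilon)-P(\theta)\big]+O(1).$$
Hence $\mathbf ER_x(u)/K\to P'(\theta)$ uniformly in $x$. Split time into blocks of length $K$, and let $T\to\infty$, $\sigma_A\to0$ and $K\to\infty$ in that order. This proves the limit in Theorem 5.2.

**Shape of the Curve.** If $J^*>J_0$, the analytic convex function $P$ is not affine, so $P'$ is strictly increasing. The root $\vartheta(t)$ is positive and continuous. It tends to infinity as $t\to0$, because $h>0$. Thus $\beta(\tau)$ is finite, positive and nonincreasing, with $\beta(0+)=\infty$. This gives the general claims about $\mathcal R$.

For $\zeta=0$, equation (5) reads $h(\theta)=t\theta^2/4$. Its root decreases strictly to zero as $t\to\infty$, which proves (a).

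For $\zeta>0$, choose $t_0\ge1$ so that the integrand of (5) is positive for all $y\ge t_0$ and $\theta\le\beta(1)$. This is possible because the integrand tends to $h(0)=\log M$ uniformly in such $\theta$. At $\theta=\beta(t_0)$, the integral is nonnegative at $t=t_0$, and hence at every larger $t$. So $\beta(\tau)=\beta(t_0)>0$ for all $\tau\ge t_0$, which proves (b). ∎
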